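\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Oe}{\Omega_e}
\newcommand{\de}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Quasistatic growth of cracks with fractional dimension]
{An elementary existence proof for the quasistatic growth of cracks with fractional dimension}
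\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of the theorem of Dal Maso and Morandotti on the existence of quasistatic evolutions of cracks with fractional dimension, in antiplane and in planar elasticity.
The continuity of the elastic energy with respect to the crack is derived from the Poincar\'e inequality on circles.
Capacities, spectral synthesis, conformal mappings, and stability theorems for boundary value problems are not used.
\end{abstract}

\maketitle

\noindent\textbf{2020 MSC:} Primary 49J45, Secondary 74R10, 46E35, 28A78.

\tableofcontents

\section{Introduction}

According to Griffith \cite{Griffith}, a crack in a brittle body advances when the elastic energy it releases pays for the new surface.
Francfort and Marigo \cite{FM} turned this principle into a variational model of quasistatic growth.
In two dimensions, for compact cracks with finite length and a bounded number of connected components, evolutions were constructed by Dal Maso and Toader \cite{DT} in antiplane elasticity and by Chambolle \cite{Ch} in planar elasticity.

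Dal Maso and Morandotti \cite{DM} replaced length by the Hausdorff measure $\cH^\alpha$, with $1<\alpha<2$.
In planar elasticity, a displacement $u$ and a crack $K$ in the body $\Omega\subset\R^2$ then have the total energy
\begin{equation*}
\frac12\int_{\Omega\setminus K}\mathbb C(x)Eu\cdot Eu\de x+\cH^\alpha(K),
\end{equation*}
where $Eu$ is the linearized strain and $\mathbb C$ is the elasticity tensor.
They proved that a quasistatic evolution exists whenever the cracks range in a collection with the four properties recalled in Definition \ref{d:adm}; see \cite[Theorems 2.7 and 6.4]{DM}.
The present paper gives an elementary proof of this result under the same hypotheses (Theorem \ref{t:main}).

The essential difficulty is to show that the minimal elastic energy is continuous with respect to the Hausdorff convergence of cracks.
In \cite{DM} this is deduced from two substantial theorems.
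The first one is the Mosco convergence of Sobolev spaces proved by Dal Maso, Ebobisse, and Ponsiglione \cite{DEP}.
Its proof uses quasicontinuous conjugate functions, the stability of Dirichlet problems due to \v Sver\'ak \cite{Sv} and to Bucur and Trebeschi \cite{BT}, and a separate approximation of locally constant functions, which relies on the work of Bucur and Varchon \cite{BV1}.
The second one is Chambolle's theorem \cite{Ch} on the density of $W^{1,2}$ among the displacements with square integrable strain.
It rests on a capacitary analysis of the Airy function and on spectral synthesis \cite[Theorem 9.1.3]{AH}; see also \cite[Section 4]{BCL}.
Giacomini and Trebeschi \cite{GT} gave other proofs of both theorems.
These also use capacities, and reduce the first theorem to the case $p=2$, treated in \cite{BV1} by conformal mappings.

We replace these tools by one observation.
If $\phi=\kappa$ on a nondegenerate continuum, then $\phi$ takes the value $\kappa$ on every small circle centered at a point $x$ of the continuum.
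Hence, for small $\rho$,
\begin{equation}\label{e:intro}
\int_{B_\rho(x)}\frac{|\phi(y)-\kappa|^q}{|y-x|^q}\de y\le(2\pi)^q\int_{B_\rho(x)}|\nabla\phi|^q\de y.
\end{equation}
The estimate passes to Hausdorff limits by Fatou's lemma.
For $q\ge2$ the weight is not integrable, so the constants of two continua that touch in the limit must agree.
The estimate also has the right scaling to cut off $\phi-\kappa$ near the crack.
Applied once to stream functions it gives the approximation of gradients (Lemma \ref{l:grad}), and applied twice to Airy functions it gives Chambolle's density theorem in our setting (Lemma \ref{l:dens}).

An approximation of gradients leaves one constant undetermined on each piece of the broken body, and this conflicts with the Dirichlet condition when $\Omega$ has holes.
We remove these constants by approximating the graph map $x\mapsto(x,v(x))$, instead of the function $v$, and composing with a function that vanishes at the unwanted values.
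No plane topology is needed.

The duality with stream functions comes from \cite{BV2,DT,DEP}, and the separate treatment of gradients and constants from \cite{DEP}.
The use of de Rham's theorem and of the Airy function follows \cite{Ch,GT,BCL}.
Integration on circles is the classical device of the Courant--Lebesgue lemma, and cut-off arguments based on Poincar\'e or Hardy inequalities near thick sets are well known \cite{AH,Lewis}.
Our contribution is the composition argument just described, together with the remark that \eqref{e:intro} can do all the work previously done by potential theory.

After the statement in Section \ref{s:prel}, we prove in Section \ref{s:stress} that weak limits of equilibrated stresses are equilibrated, starting with the scalar case.
Section \ref{s:min} deduces the convergence of minimizers by Minty's argument.
Section \ref{s:evol} constructs the evolution by the usual time discretization \cite{DT,MR}; as in \cite{DFT}, weak convergence of the stresses is enough.
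The only additional step required by planar elasticity is in Section \ref{s:elast}.

\section{Preliminaries and main result}\label{s:prel}

The reference configuration $\Omega\subset\R^2$ is a bounded connected Lipschitz open set.
Its boundary is split into a closed part $\partial_N\Omega$, possibly empty, having finitely many connected components, and the remaining part $\partial_D\Omega$.
We fix $\alpha\in(1,2)$ and $T>0$.
For compact sets, $K_n\to K$ means convergence in the Hausdorff metric.
(The empty crack may be admitted as an isolated point, with $\dist(x,\emptyset):=1+\diam\Omega$.)
The open $\delta$-neighborhood of a set $C$ is denoted by $N_\delta(C)$.

We use a common notation for the two models.
Displacements take values in $\R^k$ and strains $Du$ take values in $\M$, where
\begin{itemize}
\item in the \emph{scalar case}, $k=1$, $Du:=\nabla u$, $\M:=\R^2$, and $1<p\le2$;
\item in the \emph{planar case}, $k=2$, $Du:=Eu=\frac12(\nabla u+\nabla u^\top)$, $\M$ is the space of symmetric $2{\times}2$ matrices, and $p=2$.
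\end{itemize}
In both cases $q:=p/(p-1)\ge2$, and $\scp\cdot\cdot$ is the pairing of $L^q(\Omega;\M)$ with $L^p(\Omega;\M)$.
For $A\subset\R^2$ open we set
\begin{equation*}
X(A):=\{u\in L^p_{\rm loc}(A;\R^k):Du\in L^p(A;\M)\}.
\end{equation*}
This is the space $L^{1,p}(A)$ in the scalar case and $LD^2(A)$ in the planar case.
A \emph{rigid motion} is an affine map $r$ with $Dr=0$.

Besides basic facts on Sobolev spaces and the selection theorems of Blaschke and Helly, we use the following two classical results.
\begin{itemize}
\item[(K)] \emph{Poincar\'e--Korn inequality} (see, e.g., \cite[Section 1.1.11]{Maz} and \cite[Section 2.4]{BCL}).
Let $A$ be a bounded connected Lipschitz open set and let $\Delta\subset A$ be a disc.
Then $X(A)=W^{1,p}(A;\R^k)$ and
\begin{equation*}
\|u-\pi_\Delta u\|_{W^{1,p}(A)}\le c(A,\Delta)\|Du\|_{L^p(A)},
\end{equation*}
where $\pi_\Delta u$ is the rigid motion such that $\int_\Delta(u-\pi_\Delta u)\cdot r\de x=0$ for all rigid motions $r$.
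\item[(R)] \emph{De Rham's theorem} (see, e.g., \cite[Lemma III.1.1]{Galdi}).
Let $A$ be open.
A field in $L^p(A;\R^2)$ is the gradient of a function in $L^{1,p}(A)$ if and only if it is orthogonal to all divergence-free fields in $C_c^\infty(A;\R^2)$.
\end{itemize}

The energy density $f\colon\Omega{\times}\M\to[0,+\infty)$ is measurable in $x$, is strictly convex and $C^1$ in $\xi$ for a.e.\ $x$, and satisfies
\begin{equation}\label{e:f}
c_1|\xi|^p-a(x)\le f(x,\xi)\le c_2|\xi|^p+a(x),\qquad|\partial_\xi f(x,\xi)|\le c_2|\xi|^{p-1}+b(x),
\end{equation}
with $c_1,c_2>0$, $a\in L^1(\Omega)$, and $b\in L^q(\Omega)$.
In the planar case this includes $f(x,\xi)=\frac12\mathbb C(x)\xi\cdot\xi$ with $\mathbb C$ measurable, symmetric, bounded, and uniformly positive definite; then $\partial_\xi f(x,\xi)=\mathbb C(x)\xi$.

\begin{defin}[Energy and admissible displacements]
For $K\subset\overline\Omega$ compact and $w\in W^{1,p}(\Omega;\R^k)$, let $\cA(w,K)$ be the set of all $u\in X(\Omega\setminus K)$ having the same trace as $w$ on $\partial_D\Omega\setminus K$.
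For such $u$ we put
\begin{equation*}
\cE(u,K):=\int_{\Omega\setminus K}f(x,Du)\de x+\cH^\alpha(K).
\end{equation*}
\end{defin}

The trace exists because, by (K), $u$ is of class $W^{1,p}$ up to the boundary near each point of $\partial\Omega\setminus K$.

\begin{defin}[Admissible cracks, \cite{DM}]\label{d:adm}
A collection $\cK$ of compact subsets of $\overline\Omega$ is \emph{$\alpha$-admissible} when:
\begin{enumerate}
\item every sequence in $\cK$ has a subsequence converging to an element of $\cK$;
\item $\cH^\alpha(K)\le\liminf_n\cH^\alpha(K_n)$ if $K_n\to K$ in $\cK$;
\item the number of connected components of the sets in $\cK$ is bounded by some integer $m$;
\item if $H_n\to H\subset K$, with $H_n,H,K\in\cK$, one can find $K_n\in\cK$ with $H_n\subset K_n\to K$ and $\limsup_n\cH^\alpha(K_n\setminus H_n)\le\cH^\alpha(K\setminus H)$.
\end{enumerate}
\end{defin}

The following statement contains Theorems 2.7 and 6.4 of \cite{DM}.

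\begin{theorem}\label{t:main}
In the scalar or in the planar case, let $\cK$ be $\alpha$-admissible and let $w\in AC([0,T];W^{1,p}(\Omega;\R^k))$.
Suppose that the pair $(u_0,K_0)$ satisfies condition {\rm(b)} below at time $t=0$.
Then there is a map $t\mapsto(u(t),K(t))$ on $[0,T]$, with $u(0)=u_0$ and $K(0)=K_0$, such that:
\begin{itemize}
\item[(a)] (irreversibility) $K(s)\subset K(t)$ whenever $s\le t$;
\item[(b)] (global stability) at each time, $K(t)\in\cK$, $\cH^\alpha(K(t))<+\infty$, $u(t)\in\cA(w(t),K(t))$, and $\cE(u(t),K(t))\le\cE(\hat u,\hat K)$ whenever $K(t)\subset\hat K\in\cK$ and $\hat u\in\cA(w(t),\hat K)$;
\item[(c)] (energy balance) the function $t\mapsto\cE(u(t),K(t))$ is absolutely continuous, with derivative $\scp{\partial_\xi f(\cdot,Du(t))}{D\dot w(t)}$ for a.e.\ $t$.
\end{itemize}
\end{theorem}

We close this section with some notation for the proofs.
Let $\cK_m$ be the class of compact subsets of $\overline\Omega$ with zero area and at most $m$ components.
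Since $\alpha<2$, it contains every $K\in\cK$ with $\cH^\alpha(K)<+\infty$.
Fix an open disc $B\supset\overline\Omega$ and, for $K\in\cK_m$, set
\begin{equation*}
\Oe:=B\setminus\overline\Omega,\qquad\Gamma:=K\cup\partial_N\Omega\cup\partial B,\qquad U:=B\setminus\Gamma.
\end{equation*}
The sets associated with $K_n$ are called $\Gamma_n$ and $U_n$.
The number of components of $\Gamma$ is bounded independently of $K$, and $K_n\to K$ implies $\Gamma_n\to\Gamma$.
Functions on $U$ are defined a.e.\ in $B$.
Extension by zero gives the identification
\begin{equation*}
\cA(0,K)=\{v\in X(U):v=0\text{ in }\Oe\}.
\end{equation*}

In each component $G$ of $U$ we fix a disc $\Delta_G\Subset G$, chosen in $\Oe$ if $G$ meets $\Oe$, and we write $\pi_G:=\pi_{\Delta_G}$.
The connected Lipschitz open sets $A$ with $\Delta_G\subset A\Subset G$ exhaust $G$.
If $K_n\to K$, each of them lies in $U_n$ for large $n$.
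When we apply (K) \emph{locally in $G$}, we mean on these sets.

\section{Limits of equilibrated stresses}\label{s:stress}

For $K\in\cK_m$ let $V(K):=\{Dv:v\in\cA(0,K)\}\subset L^p(\Omega;\M)$.
Its annihilator $V(K)^\perp\subset L^q(\Omega;\M)$ is the space of \emph{equilibrated stresses}.
The core of the paper is the following result, which we prove here in the scalar case and in Section \ref{s:elast} in the planar case.

\begin{theorem}\label{t:stress}
Let $K_n\to K$ in $\cK_m$ and let $\sigma_n\in V(K_n)^\perp$.
If $\sigma_n\wto\sigma$ weakly in $L^q(\Omega;\M)$, then $\sigma\in V(K)^\perp$.
\end{theorem}

The proof uses three lemmas.
The first one is the limit form of \eqref{e:intro}.

\begin{lemma}\label{l:circ}
Let $S_n\to S$ be compact subsets of $\R^2$, the number of components of $S_n$ being bounded.
Let $\phi_n\wto\phi$ weakly in $W^{1,q}_{\rm loc}(\R^2)$, where $\phi_n$ is continuous and is constant on each component of $S_n$.
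Then, for every component $C$ of $S$ that is not a point, there is $\kappa\in\R$ such that
\begin{gather}
\int_{B_1(x)}\frac{|\phi(y)-\kappa|^q}{|y-x|^q}\de y<+\infty\qquad\text{for every }x\in C,\label{e:value}\\
\|\phi-\kappa\|_{L^q(N_\delta(C))}\le20\pi\delta\,\sup_n\|\nabla\phi_n\|_{L^q(N_{2\delta}(C))}\qquad\text{for all small }\delta>0.\label{e:strip}
\end{gather}
\end{lemma}

Since $q\ge2$, at a given point $x$ the integral in \eqref{e:value} is finite for at most one $\kappa$.

\begin{proof}
Along a subsequence, $\phi_n\to\phi$ a.e., the components $S_n^1,\dots,S_n^l$ of $S_n$ converge to compact connected sets $S^1,\dots,S^l$ with union $S$, and the value $\kappa_n^i$ of $\phi_n$ on $S_n^i$ tends to some $\kappa^i\in[-\infty,+\infty]$.
Let $I$ be the set of indices $i$ with $S^i\subset C$ and $\diam S^i>0$.
The set $C\setminus\bigcup_{i\in I}S^i$ is finite and relatively open in $C$.
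As $C$ has no isolated points, $C=\bigcup_{i\in I}S^i$.

Let $i\in I$, $x\in S^i$, and $0<\varepsilon<\rho<\frac12\diam S^i$.
For large $n$ the connected set $S_n^i$ has a point in $B_\varepsilon(x)$ and a point outside $B_\rho(x)$, so it meets $\partial B_r(x)$ for all $r\in(\varepsilon,\rho)$.
For a.e.\ such $r$, integration along the circle and H\"older's inequality give
\begin{equation*}
\int_{\partial B_r(x)}|\phi_n-\kappa_n^i|^q\de\cH^1\le(2\pi r)^q\int_{\partial B_r(x)}|\nabla\phi_n|^q\de\cH^1.
\end{equation*}
We divide by $r^q$, integrate over $(\varepsilon,\rho)$, apply Fatou's lemma as $n\to\infty$, and let $\varepsilon\to0$.
The result is
\begin{equation}\label{e:hardy}
\int_{B_\rho(x)}\frac{|\phi(y)-\kappa^i|^q}{|y-x|^q}\de y\le(2\pi)^q\liminf_{n\to\infty}\int_{B_\rho(x)}|\nabla\phi_n|^q\de y<+\infty.
\end{equation}
Thus $\kappa^i$ is finite, and $\kappa^i=\kappa^j$ if $i,j\in I$ and $S^i\cap S^j\ne\emptyset$.
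Since $C$ is connected, the $\kappa^i$ with $i\in I$ have a common value $\kappa$.
This proves \eqref{e:value}.

Choose now a maximal family of points of $C$ with mutual distances at least $\delta$.
The discs of radius $2\delta$ centered at these points cover $N_\delta(C)$, lie in $N_{2\delta}(C)$, and overlap at most $25$ times.
Summing \eqref{e:hardy} over these discs, we get
\begin{equation*}
\int_{N_\delta(C)}|\phi-\kappa|^q\de y\le25(4\pi\delta)^q\sup_n\int_{N_{2\delta}(C)}|\nabla\phi_n|^q\de y,
\end{equation*}
and \eqref{e:strip} follows.
\end{proof}

The second lemma serves both models.
The stress generated by a stream function, or by an Airy function, is
\begin{equation*}
\Lambda\phi:=\nabla^\perp\phi=(-\partial_2\phi,\partial_1\phi)\quad\text{if }k=1,\qquad
\Lambda\phi:=\begin{pmatrix}\partial_{22}\phi&-\partial_{12}\phi\\-\partial_{12}\phi&\partial_{11}\phi\end{pmatrix}\quad\text{if }k=2.
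\end{equation*}
This field is $\M$-valued and divergence-free, and it vanishes if $\phi$ is a polynomial of degree less than $k$.

\begin{lemma}\label{l:cut}
Let $K\in\cK_m$ and $\phi\in W^{k,q}_{\rm loc}(\R^2)$.
Suppose that, for every component $C$ of $\Gamma$ that is not a point, there is a polynomial $P_C$ of degree less than $k$ such that
\begin{equation}\label{e:decay}
\|\nabla^j(\phi-P_C)\|_{L^q(N_\delta(C))}=O(\delta^{k-j})\quad\text{as }\delta\to0,\qquad0\le j<k.
\end{equation}
Then $\int_U\Lambda\phi\cdot Dv\de x=0$ for every $v\in X(U)$.
\end{lemma}

\begin{proof}
If $C$ is a point, Poincar\'e's inequality on the disc $N_\delta(C)$ gives \eqref{e:decay} with a polynomial $P_C$ depending on $\delta$.
For each component $C$ choose $\eta_C\in C_c^\infty(N_\delta(C))$, equal to $1$ near $C$, with $|\nabla^j\eta_C|\le c\delta^{-j}$ for $j\le k$, and set
\begin{equation*}
\phi_\delta:=\sum_C\eta_C\,(\phi-P_C).
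\end{equation*}
By \eqref{e:decay} and Leibniz's rule, $\Lambda\phi_\delta$ stays bounded in $L^q$ as $\delta\to0$.
For small $\delta$ the sets $N_\delta(C)$ are disjoint, so the divergence-free field $\Lambda(\phi-\phi_\delta)$ vanishes near $\Gamma$.
Its restriction to $U$ has compact support, and is therefore orthogonal to $Dv$.
Hence
\begin{equation*}
\Big|\int_U\Lambda\phi\cdot Dv\de x\Big|=\Big|\int_U\Lambda\phi_\delta\cdot Dv\de x\Big|\le c\|Dv\|_{L^p(U\cap N_\delta(\Gamma))}\to0.\qedhere
\end{equation*}
\end{proof}

Let $\cS(U)$ be the space of all $\phi\in C_c^\infty(B)$ with $\nabla\phi=0$ near $\Gamma$.
These functions are constant on each component of $\Gamma$.
A divergence-free field in $C_c^\infty(U;\R^2)$, extended by zero, has a stream function on $\R^2$, which can be chosen to vanish outside $B$.
So these fields form the space $\nabla^\perp\cS(U)$, and (R) reads
\begin{equation}\label{e:derham}
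\{\nabla v:v\in L^{1,p}(U)\}=\big(\nabla^\perp\cS(U)\big)^\perp\qquad\text{in }L^p(B;\R^2).
\end{equation}

\begin{lemma}\label{l:grad}
Let $K_n\to K$ in $\cK_m$ and let $v\in L^{1,p}(U)$.
Then there are $v_n\in L^{1,p}(U_n)$ such that $\nabla v_n\to\nabla v$ strongly in $L^p(B;\R^2)$.
\end{lemma}

\begin{proof}
By \eqref{e:derham} and the Hahn--Banach theorem, the distance of $\nabla v$ from the gradients of $L^{1,p}(U_n)$ equals
\begin{equation*}
\sup\Big\{\int_B\nabla^\perp\phi\cdot\nabla v\de x:\ \phi\in\cS(U_n),\ \|\nabla\phi\|_{L^q}\le1\Big\}.
\end{equation*}
Suppose that it does not tend to $0$.
Along a subsequence we then find $\phi_n\in\cS(U_n)$ converging weakly in $W^{1,q}(\R^2)$ to a function $\phi$ with $\int_B\nabla^\perp\phi\cdot\nabla v\de x>0$.
By Lemma \ref{l:circ} with $S_n=\Gamma_n$, the function $\phi$ satisfies \eqref{e:decay} with $k=1$.
This contradicts Lemma \ref{l:cut}.
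\end{proof}

We record two facts about the boundary condition, valid for both models.
The set $\Oe$ is Lipschitz and has finitely many components.
If $z\in X(U)$, then by (K) its restriction to $\Oe$ has an extension $\tilde z\in W^{1,p}(B;\R^k)$ with norm at most $c\|z\|_{W^{1,p}(\Oe)}$.
Since $z-\tilde z\in\cA(0,K)$, we obtain
\begin{equation}\label{e:bdry}
|\scp\sigma{Dz}|\le c\|\sigma\|_{L^q}\|z\|_{W^{1,p}(\Oe)}\qquad\text{for }\sigma\in V(K)^\perp,\ z\in X(U),
\end{equation}
with $c$ independent of $K$.
Moreover, for $z_n\in X(\Oe)$,
\begin{equation}\label{e:ext}
Dz_n\to0\text{ in }L^p(\Oe)\ \text{ and }\ z_n\to0\text{ in measure}\quad\Longrightarrow\quad\|z_n\|_{W^{1,p}(\Oe)}\to0.
\end{equation}
Indeed, on each component (K) gives rigid motions $r_n$ with $z_n-r_n\to0$ in $W^{1,p}$.
These tend to $0$ in measure, hence in $W^{1,p}$, because they lie in a finite-dimensional space.

\begin{proof}[Proof of Theorem \ref{t:stress} in the scalar case]
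Let $v\in\cA(0,K)$.
We have to show that $\scp\sigma{\nabla v}=0$.
By truncation we may assume that $v$ is bounded.
Since $\nabla v=\sum_G\nabla(v1_G)$ in $L^p$, where $G$ runs over the components of $U$, we may also assume that $v$ vanishes outside one component $G$.

Define $Y\colon U\to\R^3$ by $Y(x):=(x,v(x))$ in $G$ and $Y:=0$ elsewhere.
Lemma \ref{l:grad} gives $Y_n\in L^{1,p}(U_n)^3$ with $\nabla Y_n\to\nabla Y$ in $L^p(B)$.
We apply (K) locally in $G$, and also on the components of $\Oe$.
After adding constants and passing to a subsequence, we obtain that
\begin{itemize}
\item $Y_n\to Y$ a.e.\ in $G$;
\item on each component of $\Oe$ not contained in $G$, where $\nabla Y=0$, either $|Y_n|\to\infty$ a.e., or $Y_n$ converges a.e.\ to a constant $(x_0,s_0)\in\R^2{\times}\R$.
\end{itemize}
Let $Z\subset\R^2$ be the finite set of the points $x_0$ arising in this way.

Fix $\eta\in C^1(\R^2)$ vanishing on $Z$, and $\theta\in C_c^1(\R^3)$ with $\theta(x,s)=s$ for $x\in B$ and $|s|\le\|v\|_\infty$.
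Put
\begin{equation*}
h(x,s):=\eta(x)\theta(x,s),\qquad z_n:=h(Y_n)\in L^{1,p}(U_n).
\end{equation*}
We have $h(Y)=\eta v$ in $G$, while $\nabla Y=0$ outside $G$.
As $\nabla h$ is bounded and continuous, dominated convergence gives
\begin{equation*}
\nabla z_n=\nabla h(Y_n)(\nabla Y_n-\nabla Y)+\nabla h(Y_n)\nabla Y\to\nabla(\eta v)\qquad\text{in }L^p(B;\R^2).
\end{equation*}
In particular $\nabla z_n\to0$ in $L^p(\Oe;\R^2)$.
Furthermore $z_n\to0$ a.e.\ in $\Oe$.
In $\Oe\cap G$ this holds because $v=0$ there, and in $\Oe\setminus G$ because $h$ has compact support and vanishes on $Z{\times}\R$.
By \eqref{e:bdry} and \eqref{e:ext},
\begin{equation}\label{e:eta}
\scp\sigma{\nabla(\eta v)}=\lim_{n\to\infty}\scp{\sigma_n}{\nabla z_n}=0.
\end{equation}

Finally, take $\lambda\in C^1(\R;[0,1])$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,+\infty)$, and use \eqref{e:eta} with
\begin{equation*}
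\eta_\varepsilon(x):=\prod_{x_0\in Z}\lambda\Big(\frac{\log|x-x_0|}{\log\varepsilon}\Big).
\end{equation*}
As $\varepsilon\to0$ we have $\eta_\varepsilon\to1$ a.e.\ and $\|\nabla\eta_\varepsilon\|_{L^2}^2=O(1/|\log\varepsilon|)$.
Since $v$ is bounded and $p\le2$, it follows that $\nabla(\eta_\varepsilon v)\to\nabla v$ in $L^p$.
Hence $\scp\sigma{\nabla v}=0$.
\end{proof}

\section{Convergence of minimizers}\label{s:min}

This section and the next one apply to both models.
By the assumptions on $f$, the functional $F(\xi):=\int_\Omega f(x,\xi(x))\de x$ is continuous, strictly convex, and coercive on $L^p(\Omega;\M)$.
Its G\^ateaux derivative $F'(\xi)=\partial_\xi f(\cdot,\xi)$ is bounded on bounded sets.

Let $K\in\cK_m$ and $w\in W^{1,p}(\Omega;\R^k)$.
The space $V(K)$ is weakly closed, by Lemma \ref{l:strain} below with $K_n=K$.
Therefore $F$ has a unique minimizer $\xi(w,K)$ on $Dw+V(K)=\{Du:u\in\cA(w,K)\}$.
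We set
\begin{equation*}
\cW(w,K):=F(\xi(w,K)),\qquad\sigma(w,K):=F'(\xi(w,K)).
\end{equation*}
The Euler equation says that $\sigma(w,K)\in V(K)^\perp$.
By convexity it follows that
\begin{equation}\label{e:convex}
\cW(\hat w,K)\ge\cW(w,K)+\scp{\sigma(w,K)}{D\hat w-Dw}\qquad\text{for all }\hat w\in W^{1,p}(\Omega;\R^k).
\end{equation}
Since $\cW(w,K)\le F(Dw)$, both $\xi(w,K)$ and $\sigma(w,K)$ are bounded, uniformly in $K$, when $w$ ranges in a bounded set.

\begin{theorem}\label{t:min}
Let $K_n\to K$ in $\cK_m$ and let $w_n\to w$ strongly in $W^{1,p}(\Omega;\R^k)$.
Then $\cW(w_n,K_n)\to\cW(w,K)$ and $\sigma(w_n,K_n)\wto\sigma(w,K)$ weakly in $L^q(\Omega;\M)$.
\end{theorem}

The proof combines Theorem \ref{t:stress} with its easy counterpart for strains.

\begin{lemma}\label{l:strain}
Let $K_n\to K$ in $\cK_m$ and let $\xi_n\in V(K_n)$.
If $\xi_n\wto\xi$ weakly in $L^p(\Omega;\M)$, then $\xi\in V(K)$.
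\end{lemma}

\begin{proof}
Write $\xi_n=Dv_n$ with $v_n\in\cA(0,K_n)$, and extend $\xi$ by zero.
Let $G$ be a component of $U$.
By (K), applied locally in $G$, a subsequence of $v_n-\pi_Gv_n$ converges weakly in $W^{1,p}_{\rm loc}(G;\R^k)$ to a function $v$ with $Dv=\xi$ in $G$.
If $G$ meets $\Oe$, then $\pi_Gv_n=0$, so $v=0$ in $G\cap\Oe$.
Doing this in every component, we get $v\in\cA(0,K)$ with $Dv=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:min}]
Any subsequence has a further subsequence along which $\xi_n:=\xi(w_n,K_n)$ and $\sigma_n:=\sigma(w_n,K_n)$ have weak limits $\xi$ and $\sigma$.
Lemma \ref{l:strain} gives $\xi\in Dw+V(K)$, and Theorem \ref{t:stress} gives $\sigma\in V(K)^\perp$.
Therefore
\begin{equation*}
\scp{\sigma_n}{\xi_n}=\scp{\sigma_n}{Dw_n}\to\scp\sigma{Dw}=\scp\sigma\xi.
\end{equation*}
We can thus pass to the limit in $F(\zeta)\ge F(\xi_n)+\scp{\sigma_n}{\zeta-\xi_n}$, and we find
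\begin{equation}\label{e:minty}
F(\zeta)\ge\limsup_{n\to\infty}F(\xi_n)+\scp\sigma{\zeta-\xi}\qquad\text{for all }\zeta\in L^p(\Omega;\M).
\end{equation}
The choice $\zeta=\xi$ and weak lower semicontinuity yield $F(\xi_n)\to F(\xi)$.
Then \eqref{e:minty} shows that $\sigma=F'(\xi)$ and that $\xi$ minimizes $F$ on $Dw+V(K)$.
The limits do not depend on the subsequence, and the theorem follows.
\end{proof}

\section{Quasistatic evolution}\label{s:evol}

Let $\cK$ and $w$ be as in Theorem \ref{t:main}.
Cracks of infinite measure have infinite energy, so we only need to consider the class $\cK_*:=\{K\in\cK:\cH^\alpha(K)<+\infty\}\subset\cK_m$.
For $K\in\cK_*$ we write
\begin{equation*}
\cW(t,K):=\cW(w(t),K),\qquad\sigma(t,K):=\sigma(w(t),K),\qquad\cF(t,K):=\cW(t,K)+\cH^\alpha(K).
\end{equation*}
The stresses $\sigma(t,K)$ are uniformly bounded in $L^q$, and $D\dot w\in L^1(0,T;L^p)$.
For $s\le t$, two applications of \eqref{e:convex} give
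\begin{equation}\label{e:two}
\int_s^t\scp{\sigma(s,K)}{D\dot w(\tau)}\de\tau\le\cF(t,K)-\cF(s,K)\le\int_s^t\scp{\sigma(t,K)}{D\dot w(\tau)}\de\tau.
\end{equation}
We call $K\in\cK_*$ \emph{stable at time $t$} if $\cF(t,K)\le\cF(t,\hat K)$ whenever $K\subset\hat K\in\cK_*$.
By hypothesis $K_0$ is stable at time $0$, and $Du_0=\xi(w(0),K_0)$.

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Discretization.}
Let $t_n^i:=iT/n$ and $K_n^0:=K_0$.
For $i=1,\dots,n$, let $K_n^i$ minimize $\cF(t_n^i,\cdot)$ among the sets of $\cK_*$ containing $K_n^{i-1}$.
A minimizer exists: $\cH^\alpha$ is bounded along a minimizing sequence, a subsequence converges to a competitor by properties (1) and (2) of Definition \ref{d:adm}, and $\cF$ is lower semicontinuous on $[0,T]{\times}\cK_*$ by (2) and Theorem \ref{t:min}.
The set $K_n^i$ is stable at time $t_n^i$.

For $t\in[t_n^i,t_n^{i+1})\cap[0,T]$ put $K_n(t):=K_n^i$, $t_n^-:=t_n^i$, and $t_n^+:=t_n^{i+1}$.
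We combine $\cF(t_n^i,K_n^i)\le\cF(t_n^i,K_n^{i-1})$ with the upper bound in \eqref{e:two} and sum over $i$.
This gives
\begin{equation}\label{e:upper}
\cF(t_n^-,K_n(t))\le\cF(0,K_0)+\int_0^{t_n^-}\scp{\sigma(s_n^+,K_n(s))}{D\dot w(s)}\de s.
\end{equation}
In particular $\cH^\alpha(K_n(t))$ has a bound independent of $n$ and $t$.

\smallskip
\emph{Compactness.}
Let $Q$ be a countable dense subset of $\overline\Omega$.
The functions $t\mapsto\dist(x,K_n(t))$ are nonincreasing and uniformly bounded.
By Helly's theorem, along a subsequence they converge for all $t\in[0,T]$ and all $x\in Q$.
A compact subset of $\overline\Omega$ is determined by its distances from the points of $Q$.
So, for each $t$, the sequence $K_n(t)$ has only one cluster point $K(t)$ in the compact space $\cK$, that is, $K_n(t)\to K(t)$.
Clearly $K(0)=K_0$ and (a) holds, and $K(t)\in\cK_*$ by (2).

By the same argument, $K(\cdot)$ is continuous at each time at which all the monotone functions $\dist(x,K(\cdot))$, $x\in Q$, are continuous.
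This excludes at most countably many times.
We set $u(0):=u_0$ and, for $t>0$, choose $u(t)\in\cA(w(t),K(t))$ with $Du(t)=\xi(w(t),K(t))$.
Then $\cE(u(t),K(t))=\cF(t,K(t))$.

\smallskip
\emph{Stability.}
Let $K(t)\subset\hat K\in\cK_*$.
Property (4) provides $\hat K_n\in\cK$ with $K_n(t)\subset\hat K_n\to\hat K$ and $\limsup_n\cH^\alpha(\hat K_n\setminus K_n(t))\le\cH^\alpha(\hat K\setminus K(t))$.
For large $n$ we have $\hat K_n\in\cK_*$, and the stability of $K_n(t)$ gives
\begin{equation*}
\cW(t_n^-,K_n(t))\le\cW(t_n^-,\hat K_n)+\cH^\alpha(\hat K_n\setminus K_n(t)).
\end{equation*}
By Theorem \ref{t:min}, $\cW(t,K(t))\le\cW(t,\hat K)+\cH^\alpha(\hat K\setminus K(t))$.
Hence $K(t)$ is stable at time $t$, which proves (b).

\smallskip
\emph{Energy balance.}
We pass to the limit in \eqref{e:upper} by lower semicontinuity, Theorem \ref{t:min}, and dominated convergence.
The limit integrand is summable, and
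\begin{equation}\label{e:balance}
\cF(t,K(t))\le\cF(0,K_0)+\int_0^t\scp{\sigma(s,K(s))}{D\dot w(s)}\de s.
\end{equation}
For the converse, let $s_i:=it/n$.
Stability gives $\cF(s_{i-1},K(s_{i-1}))\le\cF(s_{i-1},K(s_i))$.
Using the lower bound in \eqref{e:two} and summing, we obtain
\begin{equation*}
\cF(t,K(t))\ge\cF(0,K_0)+\sum_{i=1}^n\int_{s_{i-1}}^{s_i}\scp{\sigma(s_{i-1},K(s_i))}{D\dot w(s)}\de s.
\end{equation*}
Since $K(\cdot)$ is continuous at a.e.\ $s$, Theorem \ref{t:min} and dominated convergence show that the sum tends to the integral in \eqref{e:balance}.
So \eqref{e:balance} is an equality for every $t$.
As $\sigma(s,K(s))=\partial_\xi f(\cdot,Du(s))$, this is (c).
\end{proof}

\section{The case of linearized elasticity}\label{s:elast}

It remains to prove Theorem \ref{t:stress} in the planar case, so from now on $p=q=2$.
We reduce it to the scalar case through the following form of Chambolle's density theorem \cite{Ch}, which we derive from Lemmas \ref{l:circ} and \ref{l:cut}.

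\begin{lemma}\label{l:dens}
Let $K\in\cK_m$ and $v\in LD^2(U)$.
Then there are $z_n\in W^{1,2}(U;\R^2)$ such that $Ez_n\to Ev$ strongly in $L^2(U;\M)$.
\end{lemma}

\begin{proof}
Let $\tau\in L^2(U;\M)$, extended by zero to $\R^2$, be orthogonal to $Ez$ for all $z\in W^{1,2}(U;\R^2)$.
It suffices to show that $\tau$ is orthogonal to $Ev$.

If $r$ is a rigid motion and $g\in L^{1,2}(U)$ is bounded, then $gr\in W^{1,2}(U;\R^2)$ and $\tau\cdot E(gr)=\tau r\cdot\nabla g$.
So $\tau r$ is orthogonal to $\nabla g$, and by truncation this holds for all $g\in L^{1,2}(U)$.
By \eqref{e:derham}, $\tau r$ lies in the $L^2$-closure of $\nabla^\perp\cS(U)$.
Hence, by Poincar\'e's inequality in $B$, there are $\psi_1,\psi_2,\psi_3$ in the closure of $\cS(U)$ in $W^{1,2}(\R^2)$ such that
\begin{equation*}
\nabla^\perp\psi_1=\tau e_2,\qquad\nabla^\perp\psi_2=-\tau e_1,\qquad\nabla^\perp\psi_3=\tau(x_1e_2-x_2e_1),
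\end{equation*}
where $e_1,e_2$ is the canonical basis.
In particular $\nabla\psi_3=x_1\nabla\psi_1+x_2\nabla\psi_2$.
The function
\begin{equation*}
\phi:=x_1\psi_1+x_2\psi_2-\psi_3
\end{equation*}
therefore satisfies $\nabla\phi=(\psi_1,\psi_2)$.
Thus $\Lambda\phi=\tau$ and $\phi\in W^{2,2}(\R^2)$; we take its continuous representative.

Let $C$ be a component of $\Gamma$ that is not a point.
Lemma \ref{l:circ}, with $S_n=\Gamma$, associates a constant $\kappa_i$ with each $\psi_i$.
Put $P_C:=\kappa_1x_1+\kappa_2x_2-\kappa_3$ and $\psi:=\phi-P_C$, so that
\begin{equation*}
\psi=x_1(\psi_1-\kappa_1)+x_2(\psi_2-\kappa_2)-(\psi_3-\kappa_3),\qquad\nabla\psi=(\psi_1-\kappa_1,\psi_2-\kappa_2).
\end{equation*}
By \eqref{e:strip}, $\|\nabla\psi\|_{L^2(N_\delta(C))}=O(\delta)$.
By \eqref{e:value}, the function $|\psi(y)|^2/|y-x|^2$ is integrable near $x$ for each $x\in C$.
As $\psi$ is continuous, it vanishes on $C$.
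We can then apply Lemma \ref{l:circ} again, with $S_n=C$ and $\phi_n=\psi$.
The constant must be $0$, and we get
\begin{equation*}
\|\psi\|_{L^2(N_\delta(C))}\le20\pi\delta\,\|\nabla\psi\|_{L^2(N_{2\delta}(C))}=O(\delta^2).
\end{equation*}
So \eqref{e:decay} holds with $k=2$, and Lemma \ref{l:cut} gives $\int_U\tau\cdot Ev\de x=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stress} in the planar case]
For scalar $g$ we have $\sigma_n\cdot E(ge_i)=\sigma_ne_i\cdot\nabla g$.
Hence the columns of $\sigma_n$ are equilibrated stresses of the scalar model with $p=2$ and crack $K_n$.
By the scalar case, the columns of $\sigma$ are equilibrated for $K$.
Applying \eqref{e:bdry} to each of them, we obtain
\begin{equation}\label{e:rows}
|\scp\sigma{Ez}|\le c\|\sigma\|_{L^2}\|z\|_{W^{1,2}(\Oe)}\qquad\text{for all }z\in W^{1,2}(U;\R^2).
\end{equation}

Let $v\in\cA(0,K)$ and let $z_n$ be given by Lemma \ref{l:dens}.
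On each of the finitely many components $G$ of $U$ that meet $\Oe$, we replace $z_n$ by $z_n-\pi_Gz_n$.
This keeps $z_n$ in $W^{1,2}(U;\R^2)$ and does not change $Ez_n$.
Since $\pi_Gv=0$, (K) applied locally in $G$ gives $z_n\to v$ in $L^2_{\rm loc}(G;\R^2)$.
Hence $z_n\to0$ in measure in $\Oe$, and $\|z_n\|_{W^{1,2}(\Oe)}\to0$ by \eqref{e:ext}.
From \eqref{e:rows} we conclude that $\scp\sigma{Ev}=\lim_n\scp\sigma{Ez_n}=0$.
\end{proof}

This completes the proof of Theorem \ref{t:main} for both models.

\end{document}
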